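# When Certification Reaches Its Limits: Lower Bounds for Window-Minimum Retrieval with Incomplete Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ranking of two candidates is certified for an incomplete query when it holds however the gaps are filled. For window-minimum distances, Shen computes the worst-case ranking gap in $O(n^3m)$ time, where $n$ is the series length and $m$ the number of distinct values, provided that both candidates are complete. We ask whether the cube can be lowered and the proviso dropped at the full band, where every window counts. For every $\varepsilon>0$ we construct instances with $m=O(\varepsilon^{-2})$ on which every pure dynamic programme, meaning a circuit of maxima and sums of affine functions of the values, needs $n^{3-\varepsilon}$ gates. This bound is unconditional, and it makes the exponent of $n$ optimal in a model that contains Shen's programme. With only seven values, we reduce the search for a $3k$-clique among $N$ vertices to one certification problem of length $O(N^{k+30})$. A truly subcubic combinatorial test would therefore refute the combinatorial clique conjecture. Finally, certification is coNP-complete when the candidate claimed to be closer is also incomplete. The optimal dependence on $m$ remains open.

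**Index Terms.** similarity search, missing values, certified retrieval, dynamic programming, lower bounds

## I. Introduction

A detector misses a few readings, and an archive must still say which of two earlier days is more like today. Shen [1] proposes to answer only when every way of filling in the readings gives the same answer. For distances built from window minima this means maximising a difference of two distances over a box, and [1] does so exactly with an interval dynamic programme in $O(n^3m)$ time. A quadratic filter settles about 90 percent of the boundary pairs tested there, and the programme handles the rest. The archive must be complete, and incomplete archives are left as future work.

Both the cube and the completeness assumption look removable. The input has only $4n$ numbers, all windows have equal weight, and quantised sensors produce few distinct values. A gap in a candidate seems no worse than a gap in the query. This paper identifies the obstacles at the full band, the main setting of [1].

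The common cause is that the number of windows between two low readings is quadratic in their distance. The worst completion therefore solves a quadratic optimisation problem in the positions of its low readings, and the candidates control the coefficients. We use this in three ways.

- **An unconditional near-cubic bound.** Pure dynamic programmes need $n^{3-\varepsilon}$ gates with a number of values that depends only on $\varepsilon$ (Theorem 10). The programme of [1] uses $O(n^3)$ gates on these instances.
- **Cliques from seven values.** Deciding stability in $O(n^{3-\varepsilon})$ time on series with seven values would find $3k$-cliques in $O(N^{3k-1})$ time for all large fixed $k$, through an elementary reduction (Theorem 8).
- **Hardness for one incomplete candidate.** If the query and the candidate claimed to be closer both have gaps, deciding stability is coNP-complete (Theorem 11).

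In the first two results every missing slot ranges from the lowest value to the highest, the kind of box used in the traffic experiments of [1].

## II. Related Work

**Certified retrieval.** The closest work is [1], which supplies the problem, the upper bound and the reduction to critical values. We know of no published lower bound for this problem. Our layer formula is an instance of threshold decomposition [2]. Certain predictions for nearest-neighbour classifiers have both polynomial and coNP-hard cases [3], [4], but there the query is fixed.

**Fine-grained complexity.** Splitting a clique into three groups to obtain hardness of cubic interval problems follows Abboud, Backurs and Vassilevska Williams [5]. Dynamic programmes with succinct or low-rank costs are studied in [6], [7]. Encoding choices by residues goes back at least to Stockmeyer and Meyer [8], and arithmetic progressions serve as a source of hardness in [9]. The new steps here are to read a clique off three progressions and to enforce those progressions with window minima.

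All-pairs shortest paths now has a truly subcubic algorithm [10], and [11] lists further hypotheses refuted in 2026, including the general $k$-clique hypothesis. We therefore state the clique result as a reduction and base the main bound on no hypothesis.

**Pure dynamic programming.** Lower bounds for circuits of maxima and sums descend from Schnorr [12] and from Jerrum and Snir [13], and Jukna [14] develops them through Sidon sets. Lemma 9 adapts their exchange argument to arbitrary affine inputs, in the polytope view of [15]. The points to which we apply it come from the moment curve, as in cyclic polytopes [16].

**Planar spin systems.** The last step of Theorem 11 is the usual encoding of planar independent set by spins in a field, as in Barahona [17].

## III. Problem and Layers

### A. Setting

**Definition 1 (Worst-case gap [1]).** For series of length $n$ let $m_x(i,j)=\min_{i\le t\le j}x_t$ and
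$$d(x,a)=\sum_{1\le i\le j\le n}|m_x(i,j)-m_a(i,j)|.$$
A query is a box $\mathcal Q=\prod_t[\ell_t,u_t]$, and slot $t$ is missing if $\ell_t<u_t$. Put $F(x)=d(x,a)-d(x,b)$ and $\Gamma=\max_{x\in\mathcal Q}F(x)$. The pair $(a,b)$ is stable if $\Gamma<0$. The distinct numbers $s_0<\dots<s_{m-1}$ among the $\ell_t,u_t,a_t,b_t$ are the levels.

This is the full band of [1] without its positive normalising factor. A slot with $a_t=b_t=s_0$ is a *separator*. Windows through it contribute nothing to $F$, so gaps add when instances are joined by a separator.

**Definition 2 (Pure programme).** A pattern specifies which of the variables $s_0,\dots,s_{m-1}$ equals each of $\ell_t,u_t,a_t,b_t$. A pure programme for the pattern is a circuit of binary $\max$ and $+$ gates that outputs $\Gamma$ whenever $s_0<\dots<s_{m-1}$. Its inputs are arbitrary affine functions of the levels.

The circuit may be tailored to the pattern at no cost. For a fixed pattern, the window sums in [1, Theorem 8] are linear in the levels and the admissible positions are fixed. That recurrence is therefore a pure programme with $O(n^3m)$ gates.

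### B. The layer formula

Layer $h$ is the range $[s_{h-1},s_h)$, with thickness $w_h=s_h-s_{h-1}$. Let $X_h=\{t:x_t<s_h\}$, and define $A_h$ and $B_h$ likewise. Put $\nu=n+1$. For a set $Z$ of slots, let $E(Z)$ be the sum of the squared differences of consecutive elements of $Z\cup\{0,\nu\}$.

**Lemma 3 (Layers).** *The maximum of $F$ is attained at a completion whose values are all levels. This also holds if $a$ ranges over a box whose endpoints count as levels. For such completions*
$$F=\sum_h w_h\Bigl[E(X_h\cup B_h)-E(X_h\cup A_h)+\tfrac12E(A_h)-\tfrac12E(B_h)\Bigr].\tag{1}$$

*Proof.* The number of windows that miss $Z$ is $(E(Z)-\nu)/2$. The term $|m_x(i,j)-m_a(i,j)|$ is the measure of the thresholds $\theta$ at which the window misses exactly one of $\{t:x_t\le\theta\}$ and $\{t:a_t\le\theta\}$. Summing over windows expresses $F$ as the integral of the bracket in (1), evaluated on the threshold sets. In each layer choose a threshold that maximises the bracket, and use its sets throughout that layer. The chosen sets are nested and respect the bounds. They define a completion with level values that is at least as good. ∎

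We use two rules repeatedly. If $t\notin Z$ has neighbours $t^-<t<t^+$ in $Z\cup\{0,\nu\}$, then
$$E(Z)-E(Z\cup\{t\})=2(t-t^-)(t^+-t).\tag{2}$$

The second is the *product rule*. Write the elements of $Z$ as $c+p$, with fixed centres $c$ and small offsets $p$. Then $E(Z)$ contains $-2pp'$ for each consecutive pair and no other products. It also contains $2p^2$ and the linear term $2\bigl((c-c^-)-(c^+-c)\bigr)p$, where $c^-$ and $c^+$ are the centres of the neighbours.

For complete candidates only the first two terms in the bracket of (1) depend on $x$. We write
$$g_h(X)=E(X\cup B_h)-E(X\cup A_h).$$

### C. Why the model must be restricted

**Proposition 4.** *For complete candidates and integer levels of size $n^{O(1)}$, the gap can be computed in $O(n^{2.9995}m)$ time on a word RAM.*

*Proof.* The value $g_h(X)$ is twice the number of windows that miss $X\cup B_h$, minus twice the number that miss $X\cup A_h$. It is therefore a sum of scores of the intervals between consecutive elements of $X\cup\{0,\nu\}$. All interval scores of one layer can be tabulated in $O(n^2)$ time.

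Let $V_h(l,r)$ be the best weighted total from layer $h$ upwards strictly between $l$ and $r$, with $V_m=0$. Choosing $X_h$ there means choosing an increasing path from $l$ to $r$. Its inner vertices must satisfy $\ell_t<s_h$, and its steps may skip no slot with $u_t<s_h$. A step $(l',r')$ earns $w_h$ times its score plus $V_{h+1}(l',r')$. So $V_h$ is one all-pairs longest path problem in an acyclic graph with $O(n)$ vertices. For polynomially bounded integer weights this takes $O(n^{2.9995})$ time [10, Theorem 2]. Adding the constant terms of (1) to $V_1(0,\nu)$ gives $\Gamma$. ∎

The algorithm of [10] is algebraic and is not a pure programme.

## IV. From Progressions to Series

The reduction has two steps. We first encode a clique in three arithmetic progressions. We then build series whose worst completion must trace such progressions.

**Example.** The identity
$$2(y_1-y_0)^2+2(y_2-y_1)^2-(y_2-y_0)^2=(y_0-2y_1+y_2)^2$$
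forces $y_1$ to interpolate its neighbours when the left side vanishes. It needs two short products and one enclosing product of the opposite sign. The product rule supplies both signs, and successive layers supply the nesting.

### A. Closed progressions

**Definition 5.** Let $R\ge100$ and $M\ge1$ be integers. For $i\in\{1,2,3\}$ and $0\le r\le R$ let $Y_{i,r}$ be a nonempty set of integers in $[-M,M]$. A choice $y\in\prod Y_{i,r}$ is a closed progression if each sequence $y_{i,0},\dots,y_{i,R}$ is arithmetic and
$$y_{1,R}=y_{2,0},\qquad y_{2,R}=y_{3,0},\qquad y_{3,R}=-y_{1,0}.$$

Define
$$\begin{aligned}\Phi(y)={}&(R+1)\bigl[(y_{1,R}-y_{2,0})^2+(y_{2,R}-y_{3,0})^2+(y_{3,R}+y_{1,0})^2\bigr]\\&+\sum_{i=1}^3\Bigl[R\sum_{r=0}^{R-1}(y_{i,r+1}-y_{i,r})^2-(y_{i,R}-y_{i,0})^2\Bigr].\end{aligned}\tag{3}$$
By Cauchy–Schwarz, $\Phi$ is a nonnegative integer that vanishes exactly on closed progressions. Every square $y_{i,r}^2$ has coefficient $2R$ in (3).

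**Lemma 6 (Probes).** *Fix $k$, let $N$ be large, and let $\mathcal E$ be a nonempty symmetric relation on $\{0,\dots,N-1\}$. In time $O(RM)$ one can construct sets $Y_{i,r}$, with $R=O(N^3)$ and $M=O(N^{k+3})$, whose closed progressions correspond bijectively to the tuples $(v_1,\dots,v_{3k})$ with $(v_e,v_f)\in\mathcal E$ for all $e\ne f$. Each pair $\{e,f\}$ has its own index $(i,r)$, its probe, such that $y_{i,r}$ determines $v_e$ and $v_f$.*

*Proof.* Split $\{1,\dots,3k\}$ into three groups of size $k$. Choose distinct primes $\pi_e\in[N,2N]$ and a power of two $R\in[N^3,2N^3)$, and put $M=R(2N)^k$. Let $Y_{i,0}$ consist of the numbers $Rz$ with $0\le z<\prod_{e\text{ in group }i}\pi_e$.

In a closed progression write $y_{i,0}=Rz_i$ and $z_4=-z_1$. Then
$$y_{i,r}=(R-r)z_i+rz_{i+1}.$$
For $e$ in group $i$ put $v_e=z_i\bmod\pi_e$.

If $e$ and $f$ both lie in group $i$, choose $r\equiv0\pmod{\pi_e\pi_f}$. If $e$ lies in group $i$ and $f$ in the cyclically next group, choose $r\equiv0\pmod{\pi_e}$ and $r\equiv R\pmod{\pi_f}$. Each condition has at least $N/4-1$ solutions with $0<r<R$, so the probes can be chosen distinct. In both cases
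$$y_{i,r}\equiv Rv_e\pmod{\pi_e},\qquad y_{i,r}\equiv\pm Rv_f\pmod{\pi_f},$$
with the minus sign exactly when $i=3$ and $f$ lies in group 1. Since $R$ is invertible modulo both primes, $y_{i,r}$ determines the pair.

At each probe let $Y_{i,r}$ contain the integers in $[-M,M]$ that decode to a pair in $\mathcal E$. Let every remaining set contain all integers in $[-M,M]$. The Chinese remainder theorem gives the bijection. ∎

### B. The series

Fix sets as in Definition 5 and integers $H\ge0$ and $\Lambda\ge1$. The parameter $H$ counts extra layers that are used only in Theorem 10. Put
$$\sigma=H\Lambda+2,\qquad D=R^3\sigma M,\qquad L=2R^5D,\qquad \nu=(3R+4)L\le4RL.$$

**Geometry.** Call the indices $(i,r)$ *blocks*, and number them lexicographically by $j=1,\dots,3R+3$. Block $j$ has centre $c_j=jL$ and two *fences* $c_j\pm D$. Its *cell* consists of the slots strictly between the fences. The blocks $(i,0)$ and $(i,R)$ are *corners*. One *mirror* sits midway between $(i,0)$ and $(i,1)$, and another midway between $(i,R-1)$ and $(i,R)$. Block $j$ also has two *walls*, at
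$$c_j-D-\max\{\mu_j,0\}\quad\text{and}\quad c_j+D+\max\{-\mu_j,0\}.$$
The integer $\mu_j$, with $|\mu_j|\le L/4$, is fixed in the proof of Lemma 7.

**Query.** Each $y\in Y_j$ is represented by a missing slot $c_j+p$, where $p=\sigma y$ in a corner and $p=-\sigma y$ elsewhere. The *run* of a missing slot $t$ is $\{t,\dots,t+\sigma-2\}$. Runs lie inside the cells and do not touch each other. The levels go from $s_0=0$ to $U=s_{6+H}$. Every missing slot has the interval $[0,U]$, and every other slot is observed at $U$.

**Candidates.** Table I lists the nested sets $A_h$ and $B_h$. The value $a_t$ is $s_{h-1}$ for the first $h$ with $t\in A_h$. The same rule defines $b_t$, with $b_t=U$ if there is no such $h$. For the extra layers, choose tables $d_1,\dots,d_H$ from the missing slots to $\{1,\dots,\Lambda\}$ and put $\rho_h(t)=(H-h)\Lambda+d_h(t)$. This quantity decreases with $h$.

**Table I. The layers of the construction.**

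| Layer | Thickness | $A$ | $B$ |
|---|---|---|---|
| 1 | $R+1$ | mirrors | first and last fence of the series |
| 2 | $1$ | mirrors | left fences of the $(i,0)$, right fences of the $(i,R)$ |
| 3 | $R$ | mirrors | fences that do not face an adjacent mirror |
| 4 | $R^3$ | mirrors and walls | all fences |
| 5 | $R$ | slots outside the cells | slots outside the runs |
| 6 | $L^2/\sigma$ | all slots | slots outside the runs |
| $6+h$ | free | all slots | all but the first $\rho_h(t)$ slots of the run of each $t$ |

Layers 1 to 3 create the products in (3). Layer 4 cancels their linear terms, layer 5 creates the squares, and layer 6 charges for each slot used.

### C. The worst completion

Let $G=\sum_{h\le6}w_hg_h(X_h)$, where $X_1\subseteq\dots\subseteq X_6$ are sets of missing slots. This is always an integer.

**Lemma 7 (Simulation).** *The walls can be placed so that the following statements hold.*

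*(a) In every maximiser of $G$, the set $X_6$ has exactly one slot in each block.*

*(b) If $X_6$ has one slot in each block and represents $y$, the best choice of $X_1,\dots,X_5$ gives $G=T-\sigma^2\Phi(y)$. The integer $T$ does not depend on $y$.*

*Proof.* By (2), each element of $X_6$ costs $2(\sigma-1)w_6\in[L^2,2L^2)$ in layer 6. Note also that $s_5\le2R^3$.

*At most one slot.* Suppose that $X_6$ contains two slots $t,t'$ of one block, and that $t'$ enters the sets no later than $t$. Remove $t$ from all layers. In a layer $h\le5$ that contained $t$, the term $E(X\cup B_h)$ does not fall. The term $E(X\cup A_h)$ rises by at most $4D\nu$, because $t'$ is within $2D$ of $t$. The total loss is at most
$$4D\nu s_5\le32R^4DL=16L^2/R<L^2.$$
Layer 6 gains at least $L^2$, so $G$ increases.

*At least one slot.* Call a block *fenced* in layer $h$ if one of its fences lies in $B_h$. The first and last blocks are fenced in layer 1, the six corners in layer 2, and all blocks afterwards. Consider adding to $X$ a slot $t$ of a fenced block that has no slot in $X$.

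For $h\le3$, the neighbours of $t$ in $X\cup A_h\cup\{0,\nu\}$ are at distance at least $L/4$, while a fence in $B_h$ is within $2D$. By (2), $g_h$ rises by at least
$$2(L/4)^2-4D\nu\ge L^2/10.$$
For $h=4,5$, on each side of $t$ the nearest element of $X\cup B_h$ is at least as close as that of $X\cup A_h$. Hence $g_h$ does not fall. Adding a slot of an unused block from layer 3 onwards thus gains at least $RL^2/10-2L^2>0$. This proves (a).

*The earlier layers.* Fix $X_6=\{c_j+p_j\}$, with one slot per block. Let $X_h^*$ consist of its slots in the blocks fenced in layer $h$. We claim that $X_h^*$ maximises $g_h$ among the subsets of $X_6$, for each $h\le5$.

We have just seen that adding the fenced slots never hurts. Once they are all present, let $t$ be an unfenced slot with neighbours $t^-$ and $t^+$ in $X$. By Table I, no element of $B_h$ lies between these neighbours. Removing $t$ raises $E(X\cup B_h)$ by $2(t-t^-)(t^+-t)$, and it raises $E(X\cup A_h)$ by at most as much. This proves the claim. The sets $X_h^*$ are nested, so they can be used together.

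*Products.* Apply the product rule to layers 1 to 3. The squares cancel between the two terms of $g_h$. Two consecutive elements of $X_h^*$ contribute $-2pp'$ if only mirrors separate them, and $+2pp'$ if only fences do. After weighting by thickness, the coefficients of $pp'$ are as follows.

- The first and last blocks have $-2(R+1)$, from layer 1.
- The pairs $(i,0),(i,R)$ have $-2$, from layer 2.
- The pairs $(i,R),(i+1,0)$ with $i=1,2$ have $2(R+1)$, from layers 2 and 3.
- The pairs $(i,r),(i,r+1)$ have $-2R$ across a mirror and $2R$ otherwise, from layer 3.

Substitute $p=\sigma y$ in the corners and $p=-\sigma y$ elsewhere. These products become exactly the mixed terms of $-\sigma^2\Phi(y)$.

*Linear terms.* Let $\kappa_j$ be the coefficient of $p_j$ in the weighted sum of layers 1 to 3. It does not depend on the walls. All centres, fences, mirrors and ends are multiples of $D$. So $\kappa_j$ is a multiple of $2D$, and
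$$|\kappa_j|\le4\nu(2R+2)\le48R^2L.$$
Put $\mu_j=\kappa_j/(2R^3)$. This is an integer with $|\mu_j|\le24L/R\le L/4$. By (2), $g_4(X_6)$ is a constant minus $2\sum_j\mu_jp_j$. With thickness $R^3$, layer 4 cancels all linear terms.

*Squares.* In layer 5, each slot lowers $E(X\cup B_5)$ by $2(\sigma-1)$ and lowers $E(X\cup A_5)$ by $2(D^2-p_j^2)$. This layer contributes a constant minus $2R\sum_jp_j^2$, which is the diagonal of $-\sigma^2\Phi(y)$. Layer 6 contributes a constant. This proves (b). ∎

## V. Near-Cubic Lower Bounds

With the parameters of Lemma 6, the series has length
$$n<8R^9\sigma M=O(\sigma N^{k+30}).$$

### A. Seven values

**Theorem 8 (Cliques).** *For each fixed $k$, a graph with $N$ vertices can be turned in time $O(N^{k+30})$ into a full-band instance of length $n=O(N^{k+30})$ with the following properties.*

*(a) There are at most seven levels, all integers in $[0,n^2]$, and every missing slot ranges from the lowest to the highest.*

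*(b) If the graph has a $3k$-clique then $\Gamma=0$, and otherwise $\Gamma<0$.*

*Proof.* Small or edgeless graphs can be decided directly. Otherwise apply Lemma 6 to the edge relation, and take $H=0$, so that $\sigma=2$. By Lemmas 3 and 7,
$$\Gamma=T^*-4\min_y\Phi(y)$$
for an integer $T^*$. We can compute $T^*$ in linear time by evaluating (1) on the sets $X_h^*$ for any one $y$. Since $4\Phi\le100R^2M^2\le n^2$, we have $|T^*|\le2n^2U$. Also $U\le n^2$.

It remains to subtract $T^*$ without new levels. Append a separator and then $r$ slots with $a_t=\alpha$ and $b_t=\beta$, with the query observed at $U$ on all new slots. This adds $(\beta-\alpha)r(r+1)/2$ to $F$. The pairs $\{0,U\}$ and $\{s_1,s_2\}$ give $\beta-\alpha=\pm U$ and $\pm1$.

Write $|T^*|=qU+q'$ with $0\le q,q'\le2n^2$, and decompose $q$ and $q'$ greedily into triangular numbers. A greedy step on $q$ uses $O(\sqrt q)$ slots and leaves a remainder $O(\sqrt q)$, so $O(n)$ new slots suffice. The new gap is $-4\min_y\Phi(y)$, which is zero exactly when a clique exists. ∎

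An $O(n^{3-\varepsilon})$ stability test with $0<\varepsilon\le1$ would thus detect $3k$-cliques in $O(N^{3k-1})$ time for every fixed $k\ge91/\varepsilon$. The combinatorial clique conjecture [5] asserts that no combinatorial algorithm achieves such a polynomial saving. Here "combinatorial" has its usual informal meaning, which excludes algebraic methods such as fast matrix multiplication. The next bound has a formal model and needs no conjecture.

### B. Pure programmes

Call a finite set $\mathcal P\subset\mathbb R^d$ *neighbourly* if, for all $P,P'\in\mathcal P$, possibly equal, some linear functional attains its maximum over $\mathcal P$ exactly on $\{P,P'\}$. No three points of such a set are collinear.

**Lemma 9 (Private wires).** *Let $\mathcal P$ be neighbourly with $|\mathcal P|\ge2$. Suppose that a circuit of binary $\max$ and $+$ gates with affine inputs computes $\max_{P\in\mathcal P}\langle\eta,P\rangle$ for all $\eta$ near $0$. Then it has at least $|\mathcal P|/2$ max gates.*

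*Proof.* Count the inputs as gates. Each gate $\gamma$ computes a convex piecewise linear function $f_\gamma$. For each $P$ choose a generic point $\eta_P$ near $0$ at which $P$ is the unique maximiser. Near $\eta_P$ every $f_\gamma$ equals an affine function $\phi_{\gamma,P}$, and convexity gives $f_\gamma\ge\phi_{\gamma,P}$ everywhere.

At each max gate let $P$ select one incoming wire that carries the same affine function as the gate. At each sum gate let it select both wires. Say that $P$ *uses* $\gamma$ if a path of selected wires joins $\gamma$ to the output.

Suppose that distinct $P$ and $P'$ use $\gamma$, and put $\Delta=\phi_{\gamma,P'}-\phi_{\gamma,P}$. Follow a path selected by $P$. Bound each max gate below by its selected input, and bound each side input of a sum gate below by its affine function for $P$. This gives
$$f_{\rm out}(\eta)\ge f_\gamma(\eta)+\langle\eta,P\rangle-\phi_{\gamma,P}(\eta)\ge\langle\eta,P\rangle+\Delta(\eta).$$
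Symmetrically, $f_{\rm out}(\eta)\ge\langle\eta,P'\rangle-\Delta(\eta)$. Hence $\Delta$ vanishes wherever $P$ and $P'$ are both maximisers near $0$. By neighbourliness, this region contains a relatively open part of the hyperplane $\langle\eta,P'-P\rangle=0$. So $\Delta(\eta)=\lambda\langle\eta,P'-P\rangle$ for some $\lambda$.

Any three users of $\gamma$ are affinely independent, and their three differences $\Delta$ sum to zero around the triangle. Their three factors $\lambda$ therefore agree. Thus all pairs of users share one factor $\lambda_\gamma$.

Call $\gamma$ *live* if it has at least two users and $\lambda_\gamma\ne0$. The output is live, and no input is. A live sum gate has a live predecessor, since both predecessors inherit its users and their factors add up to its own. For each $P$, descend from the output along selected wires through live gates. The descent stops at a live max gate whose predecessor selected by $P$ is not live.

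No other user $P'$ of that gate selects the same wire. Otherwise the predecessor would have the two users $P$ and $P'$, with the same nonzero factor as the gate, and it would be live. Different points therefore stop at different wires, and each max gate has only two. ∎

**Theorem 10 (Near-cubic pure programmes).** *For every $0<\varepsilon\le1$ there is $m=O(\varepsilon^{-2})$ such that, for all sufficiently large $n$, some full-band pattern of length $n$ with at most $m$ levels has no pure programme with fewer than $n^{3-\varepsilon}$ max gates. Every missing slot of the pattern ranges from the lowest level to the highest.*

*Proof.* Apply Lemma 6 to the relation that contains all pairs. Closed progressions then correspond to all $N^{3k}$ tuples $v$. For $e<f$ put $u_{ef}(v)=v_e+Nv_f$, and define
$$P(v)=\bigl(u_{ef}(v)^q\bigr)_{e<f,\ 1\le q\le4}.$$

These points are distinct and form a neighbourly set. To see this, fix $v$ and $v'$ and consider
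$$\sum_{e<f}\bigl(u_{ef}(z)-u_{ef}(v)\bigr)^2\bigl(u_{ef}(z)-u_{ef}(v')\bigr)^2 .$$
This is a nonnegative affine function of $P(z)$ that vanishes at $z=v$ and $z=v'$. Any other $z$ differs from $v$ in some coordinate and from $v'$ in some coordinate. A pair that contains those coordinates gives a positive term.

Take $\Lambda=N^8$ and $H=8\binom{3k}{2}$, and assign two extra layers to each coordinate $(e,f,q)$. On the probe block of $\{e,f\}$ their tables are $1+u_{ef}^q$ and $N^8-u_{ef}^q$. On all other blocks both tables equal 1. Their thicknesses are $\delta-\eta_{efq}$ and $\delta+\eta_{efq}$, where $\delta=1/(4Hn)$ and $|\eta_{efq}|<\delta$. The pattern does not depend on $\eta$, and the levels are affine in $\eta$.

By (2), $g_{6+h}(X)$ is a constant minus $2\sum_{t\in X}\rho_h(t)$, and this sum is at most $n$. The extra layers together therefore vary by at most $2nH\delta<1$ between completions. Since $G$ is an integer, every maximiser of $F$ with level values maximises $G$. By Lemma 7, its set $X_6$ represents a closed progression. Conversely, every closed progression occurs in a maximiser of $G$. Adding further slots in the extra layers only lowers $F$.

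For the tuple $v$, the two layers of $(e,f,q)$ contribute $4\eta_{efq}u_{ef}(v)^q$, plus a term that is affine in $\eta$ and independent of $v$. Hence
$$\Gamma=\psi(\eta)+\max_v\langle\eta,4P(v)\rangle$$
for an affine function $\psi$. Substitute the levels into a pure programme and add $-\psi$ with one sum gate. Lemma 9 shows that the programme has at least $N^{3k}/2$ max gates.

Here $\sigma=O(N^8)$, so the length is $O(N^{k+38})$. Given a large $n$, take $N=\Theta(n^{1/(k+38)})$ and pad with separators. The bound becomes
$$\Omega\bigl(n^{3-114/(k+38)}\bigr).$$
The choice $k=\lceil114/\varepsilon\rceil$ makes the exponent larger than $3-\varepsilon$, with $7+H=O(\varepsilon^{-2})$ levels. ∎

In particular, pure programmes cannot achieve $f(m)\,n^{3-\varepsilon}$ gates for any function $f$ and any $\varepsilon>0$.

## VI. Incomplete Candidates

Now let $a$ range over its own box, independently of the query, and let $\Gamma$ be the maximum over both boxes. The term $E(A_h)$ in (1) becomes variable. It supplies a second family of nested products, which may cross the first.

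**Theorem 11 (One incomplete candidate).** *At the full band, deciding whether $\Gamma<0$ is coNP-complete when the query and $a$ are incomplete. This holds even if $b$ is complete and all levels are integers polynomial in $n$.*

*Proof.* Lemma 3 gives a short witness for $\Gamma\ge0$. For hardness we use independent set in planar graphs, which is NP-complete [18]. Take a planar graph without isolated vertices and a target size $k$.

*Drawing.* In polynomial time one can subdivide the graph and draw it without crossings so that all points lie on a line and every segment is an arc above or below it [19]. We modify this drawing twice.

First, at each point move the ends of its lower arcs to new points immediately on its right, one per arc, in an order that creates no crossing. Join each new point to the old one by an upper arc. Second, if the path representing an edge has an even number of upper arcs, split one of its inner points into two neighbouring points joined by an upper arc.

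Every edge is now a path with an odd number of upper arcs. Every endpoint of a lower arc has exactly one other arc, which is upper. Replace each point by a *room* of consecutive *ports*, one per incident arc, again ordered to avoid crossings. A port is upper or lower according to its arc.

*Series.* Let there be $K$ ports. Put $L=10^4K^2$ and $\nu=(K+1)L$, and place port $j$ at $c_j=jL$. Each room has walls $L/2$ before its first port and $L/2$ after its last. Let $d^+(t)$ and $d^-(t)$ count the upper and lower arcs whose ends lie strictly on both sides of $t$. Both are less than $K$. All values of $x,a,b$ equal $3K$, with four exceptions.

- A wall $t$ has $a_t=d^-(t)$.
- The fences $t=c_j\pm2$ of an upper port have $b_t=K+d^+(t)$.
- The slots $t=c_j\pm1$ of a lower port have $a_t\in[d^-(c_j),\,3K+\theta_t]$.
- The slots $t=c_j\pm1$ of an upper port have $x_t\in[K+d^+(c_j),\,3K+\theta_t/2]$ and $b_t=3K+\theta_t/2$.

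The prices are $\theta_{c_j\pm1}=L^2/10\pm\beta_j$, where $|\beta_j|\le L^2/300$ is chosen below.

Above height $3K$ only single-slot windows contribute. An uncertain value of at least $3K$ is best raised to its upper bound. Call a slot *cut* if its uncertain value is below $3K$. Compared with the upper bound, a cut costs $\theta_t$ above height $3K$. By Lemma 3 we may take cut values to be integers, and we split $[0,3K)$ into unit layers.

*One cut per port.* Consider a unit layer at or above the lower bound of a port. We claim that inserting the first slot of that port raises the bracket in (1) by at least $L^2/8$, whatever the other ports do. There are three cases, all following from (2).

- For a lower port below height $K$, both $X$ and $B$ are empty and the bracket is $-E(A)/2$ plus a constant. The gain is at least $(L/2-1)^2$.
- For a lower port at greater heights, all walls are in $A$ and the room has two ports. The gain is at least $2(L/2-1)(L-2)-(L/2+1)(3L/2+1)$.
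- For an upper port, the fence facing away from its arc is in $B$. The gain is at least $2(L/2-1)^2-6\nu$.

A second slot of the same port gains at most $4\nu$ per layer, since the first is at distance 2. Its total gain is at most $12K\nu<\theta_t$. Also $\theta_t<L^2/8$, so the top unit layer alone pays for the first cut. An optimum therefore cuts exactly one slot $c_j+p_j$ per port, with $p_j=\pm1$, and sets it to its lower bound.

*The resulting polynomial.* A lower arc enclosed by $d$ other lower arcs has both its ends in $A$ from height $d$. The walls just outside its ends enter at height $d$. The walls just inside enter at height $d+1$, and nothing between its ends enters earlier. So its ends are consecutive in $A$ for exactly one unit layer, and no other two cuts are ever consecutive in $A$. Likewise, the fences make the ends of each upper arc consecutive in $X\cup B$ for exactly one unit layer, and no other two cuts ever are.

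By the product rule, $F$ is a constant plus linear terms plus the following products.

- Each lower arc contributes $pp'$.
- Each upper arc contributes $-2pp'$.
- Ports in a common room contribute nonnegative multiples of $pp'$, through $-E(X\cup A)$. For adjacent ports the coefficient is at least $2K$, from the heights between $2K$ and $3K$.

The layers below $3K$ give each $p_j$ a linear coefficient of absolute value at most $15K\nu$. The prices add $-\beta_jp_j$. We may therefore prescribe any half-integer linear coefficients of absolute value at most $2K$, within the allowed range of the $\beta_j$.

For an edge $uv$, let $J_{uv}=1$ if its path has a lower arc and $J_{uv}=2$ otherwise. Give the first port in the room of each original vertex $v$ the coefficient $\frac12-\sum_{u\sim v}J_{uv}$. Give all other ports coefficient zero.

*Independent sets.* Suppose that the signs in some room disagree, and let every port copy the first port of its room. This loses at most $2K$ on the arcs, gains at least $4K$ inside the rooms, and leaves the linear terms unchanged. So in an optimum each room has a single sign.

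The path of $uv$ has an odd number of upper arcs. All its terms can attain their maxima exactly when $p_u=-p_v$. Otherwise the best choice violates one weakest arc and loses $2J_{uv}$. After optimising its inner rooms, the path contributes a constant minus $J_{uv}p_up_v$. With $\xi_v=(1+p_v)/2$ we obtain
$$\Gamma=C+\max_{\xi\in\{0,1\}^V}\Bigl[\sum_v\xi_v-4\sum_{uv}J_{uv}\xi_u\xi_v\Bigr],$$
where $V$ is the original vertex set and $C$ is computable in polynomial time. The maximum is the independence number, since dropping one end of a chosen edge always gains.

Finally, append a separator and one observed slot that adds $-C-k$ to $F$. Multiply all values by 4 to make them integers. The pair is stable exactly when the graph has no independent set of size $k$. ∎

## VII. Limitations and Conclusion

At the full band, the exponent of $n$ in the exact programme of [1] is optimal among pure programmes. Seven values already suffice to encode cliques. Unless $\mathrm P=\mathrm{NP}$, exact polynomial-time certification does not extend to incomplete galleries.

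Theorem 10 concerns circuits that compute the value of the gap. It does not cover branching on intermediate results or subtracting them, and Proposition 4 shows that some restriction is necessary. Theorem 8 covers the sign of the gap, but it is a lower bound only for algorithms that cannot find cliques quickly. The hard series are far longer than those measured in [1], so the results do not conflict with the speed reported there. We do not determine whether more than cubic work is needed when $m$ grows with $n$. Narrow bands, and the case in which $b$ is the only incomplete candidate, are also not treated here.
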